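# Convergence balls independent of conditioning for Jarratt-type methods at the boundary zeros of a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a complex polynomial of degree $d$ with zeros in the closed unit disc, and let $\xi$ be a zero on the boundary of their convex hull. We consider one-point and multipoint methods with real coefficients that pass a simple test on $z^m$ and $e^z$. We prove that each such method converges to $\xi$ from a disc of radius $c/d$ near a fixed circle, with error at most $Ce^{-cs/d}$ after $s$ steps. The constants, which we do not compute, depend only on the method. Hence $O(d)$ fixed initial points find all boundary zeros of every such polynomial, and all zeros if these are real or lie on a circle. These orders in $d$ are optimal. The result covers Jarratt's method, two Jarratt-type extensions, and the methods of Halley, Chebyshev, Traub and Ostrowski.

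## 1. Introduction

We study where to start Jarratt-type methods for the equation
$$p(x)=0,$$
where $p$ belongs to the set $\mathcal P_d$ of monic complex polynomials of degree $d$ with all zeros in the closed unit disc.

Our starting point is the pair of methods compared in [1]. For a single equation $f(x)=0$, with $u=f(x)/f'(x)$ and $y=x-\frac23u$, they are
$$x^+=x-\frac u2-\frac{f(x)+2f(y)}{3f'(y)-f'(x)}\tag{1}$$
and
$$z=x-\frac u2-\frac{f(x)}{3f'(y)-f'(x)},\qquad x^+=z-\frac{2f(z)}{3f'(y)-f'(x)}.\tag{2}$$
The map $x\mapsto z$ is Jarratt's method [2], and (2) is its sixth-order extension [3].

The radii in [1] are meant to locate initial points. But those balls are centered at the unknown solution, and they shrink as its conditioning worsens. For example, let
$$p(z)=(z-\varepsilon)(z-\varepsilon^2)\cdots(z-\varepsilon^d),\qquad 0<\varepsilon<1,\quad d\ge2.\tag{3}$$
No convergence ball centered at $\varepsilon^d$ has radius above $\varepsilon^{d-1}$. Sharper estimates of such radii therefore cannot supply initial points for all $\varepsilon$.

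For Newton's method this problem is solved. Manning [4] showed how to be sure of finding one zero. Hubbard, Schleicher and Sutherland [5] found all zeros from about $1.11\,d\log^2d$ fixed points, and from $1.3\,d$ points when the zeros are real. A smaller random set for general polynomials is given in [6]. These proofs use the fact that Newton's immediate basins are unbounded and simply connected. For Traub's method this property is the subject of a conjecture [7], and for Halley's method it is false [8, 9]. I know of no published counterpart of [5] for Jarratt-type methods.

Call a zero of $p$ a *boundary zero* if it lies on the boundary, in $\mathbb C$, of the convex hull of the zeros. Every polynomial has one. If the zeros lie on a line or a circle, as the eigenvalues of Hermitian and unitary matrices do, all of them are boundary zeros.

We show that, for every method satisfying conditions (H) below, each boundary zero attracts a disc of radius $c/d$, whatever the multiplicities and the clustering. The main tool is a Schwarz lemma: wherever its step is short, such a method does not contract the hyperbolic metric of a zero-free half-plane. This is a discrete analogue of a property of holomorphic flows [10]. We combine it with rescaling limits, a familiar device in complex dynamics [11].

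For zeros inside the convex hull we prove less, namely a radius depending only on $d$ and the method, with no estimate of its size. Systems of equations are not treated.

Section 2 contains the convergence analysis and Section 3 the examples.

## 2. Ball convergence

Let $f$ be entire and $f(x)f'(x)\ne0$. Put
$$u=f(x)/f'(x),\qquad g(t)=f(x-tu)/f(x).$$
A *method* starts from $t_0=0$ and computes finitely many nodes $t_1,t_2,\dots$. Each node is a fixed quotient of polynomials, with real coefficients, in the earlier nodes and in finitely many values of $g$ and its derivatives there. We call the last node $\Phi(g)$ and set
$$T_f(x)=x-u\,\Phi(g).$$
The method is *regular at* $g$, and $x$ is a *regular point*, if no denominator vanishes. We use three consequences of the definition.

- $T_f$ is unchanged when $f$ is multiplied by a nonzero constant, and it commutes with affine changes of variable.
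- Near a regular $g$, the functional $\Phi$ is holomorphic for the supremum norm on a large disc.
- If $f$ has a regular point, its nonregular points form a closed countable set. Indeed, each successive denominator has isolated zeros in the connected set where the earlier steps are defined.

Let $g_m(t)=(1-t/m)^m$, which corresponds to $f=z^m$. The conditions (H) are:

**(h1)** The method is regular at every $g_m$, $m\ge1$, and at $e^{-t}$.

**(h2)** The numbers $\lambda_m=1-\Phi(g_m)/m$ satisfy $|\lambda_m|<1$ for all $m$, and $\lambda_m\neq0$ for $m\ge2$.

**(h3)** $\kappa=\Phi(e^{-t})>0$.

Here $\lambda_m$ is the multiplier of $T_f$ at a zero of multiplicity $m$. We write $T=T_p$, and set $T\xi=\xi$ at a zero $\xi$.

**Theorem 1.** *Assume (H). There are $c,C>0$, depending only on the method, with the following property. For every $d\ge1$, every $p\in\mathcal P_d$ and every boundary zero $\xi$ of $p$, there is a disc of radius $c/d$, centered in*
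$$\big\{z:\ \big||z|-4\big|\le C/d\big\},$$
*such that for each $x$ in this disc all iterates are well defined and*
$$|T^sx-\xi|\le Ce^{-cs/d},\qquad s=0,1,2,\dots$$

**Corollary.** *Assume (H). For each $d$ there is a set of $O(d)$ points from which the method finds every boundary zero of every $p\in\mathcal P_d$. Accuracy $\varepsilon\le\frac12$ is reached within $O(d\log(1/\varepsilon))$ steps.*

For the corollary, take the points of the square lattice of mesh $c/d$ with $\big||z|-4\big|\le(C+c)/d$.

We need some notation and four lemmas. Discs are written $D(z,r)$, and constants may change from line to line. Since $\lambda_m^m=g_m(\Phi(g_m))\to e^{-\kappa}$, we can fix $\theta<1$ larger than $e^{-\kappa}$ and than every $|\lambda_m|^m$.

Given $p$ and a zero $\xi$, let $h(x)$ be the infimum, over paths from $x$ to $\xi$, of the maximum of $|p|$ on the path. Let $B(t)$ be the set of $x$ such that, for all $s\ge0$, the point $T^sx$ is regular or equal to $\xi$, and $h(T^sx)\le t\theta^s$. A continuum in $\{|p|\le t\}$ has capacity at most $t^{1/d}$, hence diameter at most $4t^{1/d}$. Thus
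$$x\in B(t)\quad\Longrightarrow\quad|T^sx-\xi|\le4(t\theta^s)^{1/d}.\tag{4}$$

We shall consider sequences of polynomials $p_n$ with the zero $\xi=0$. Limits in $n$ are taken along a fixed free ultrafilter, and "for most $n$" refers to this ultrafilter. A *frame* consists of affine maps $A_n$ and constants $c_n$ such that, locally uniformly, $p_n\circ A_n/c_n$ tends to a nonconstant entire function $f$ and $h\circ A_n=O(|c_n|)$.

To a frame we attach the open set $\mathcal O$ of all $w$ for which there are a neighborhood $W$ and a constant $M$ with
$$A_n(W)\subset B(M|c_n|)\quad\text{for most }n.$$
If $w$ is regular for $f$ and $T_f(w)\in\mathcal O$, then $w\in\mathcal O$. The converse holds when $T_f$ is nonconstant, by Hurwitz's theorem.

We also need an estimate around a cluster of zeros. Suppose that $p=E\prod_{l=1}^m(z-\xi_l)$, where $|\xi_l|\le r$ and $|E'/E|\le1/\varrho$ on $D(0,\varrho)$. If $\epsilon=r/|z|+|z|/\varrho$ is small, then $p(zw)/p(z)=w^m+O(\epsilon)$ for bounded $w$. So $z$ is regular, and
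$$u(z)=\frac zm\,(1+O(\epsilon)),\qquad Tz=z(\lambda_m+O(\epsilon)).\tag{5}$$
For $m\geq2$ the errors along an orbit are dominated by two geometric series. Hence
$$T^sz=\lambda_m^sz\Big(1+O\Big(\frac r{|\lambda_m^sz|}+\frac{|z|}\varrho\Big)\Big)\tag{6}$$
whenever the error term is small. The constants in (5) and (6) depend on $m$ but not on $s$.

**Lemma 1.** *In a frame with $A_n(0)=0$, the set $\mathcal O$ meets every neighborhood of $0$.*

*Proof.* We work with $f_n=p_n\circ A_n/c_n$ and use induction on the multiplicity $m$ of the zero of $f$ at $0$. Let $r_n\to0$ be the largest modulus of the $m$ zeros of $f_n$ that tend to $0$. Then (5) and (6) apply with a fixed $\varrho$, and $h(z)\le C|z|^m$ for $r_n\le|z|\le\varrho$.

If $r_n=0$ for most $n$, as happens when $m=1$, then $|Tz|^m\le\theta|z|^m$ on a fixed disc about $0$. So $0\in\mathcal O$.

Otherwise $f_n(r_nw)/r_n^m$ tends to a polynomial $q$ of degree $m$ that vanishes at $0$ and at a point of the unit circle. By induction, the set $\mathcal O'$ of this smaller frame is nonempty. The rational map $T_q$ has at least two attracting fixed points, so its degree is at least two. By (5) and (h2), $\infty$ is a repelling fixed point. By Montel's theorem, every neighborhood of $\infty$ has an iterated image meeting $\mathcal O'$. Only finitely many points have a nonregular iterate before a given time. Hence $\mathcal O'$ is unbounded.

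Take $w_0\in\mathcal O'$ with $K=|w_0|$ large. Choose $s_n$ so that $b_n=\lambda_m^{-s_n}r_n$ satisfies $|\lambda_m|K^{-2}<|b_n|\le K^{-2}$. By (6),
$$T^{s_n}(b_nw)/r_n=w\,(1+O(1/K))\quad\text{on }D(w_0,K/2).$$
By Rouché's theorem, the limit of these maps takes the value $w_0$ at some $w_1$. Along these orbits $h(T^s(b_nw))\le C\theta^s$ for $s\le s_n$, and $r_n^m\le\theta^{s_n}$. Therefore $w_1\lim b_n\in\mathcal O$, and this point has modulus at most $2/K$. ∎

For the next three lemmas, suppose that after a rigid motion $p$ has no zeros in the upper half-plane $\mathbb H$. Write $z=x+iy$, $H=p'/p$ and $u=1/H$. Then $\operatorname{Im}u>0$ in $\mathbb H$, so $u$ has the Nevanlinna representation
$$u(z)=\alpha z+\beta+\int_{\mathbb R}\Big(\frac1{s-z}-\frac s{1+s^2}\Big)d\mu(s),\qquad\alpha\ge0,\quad\beta\in\mathbb R,\quad\mu\ge0.$$
Define
$$\sigma(z)=\frac{|u(z)|}y,\qquad\nu(z)=y\,|\operatorname{Im}H(z)|,\qquad
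\delta(z)=\frac{\operatorname{Im}u(z)}y-\operatorname{Re}u'(z)=\int\frac{2y^2\,d\mu(s)}{|s-z|^4}.$$
The quantities $|u|$, $\sigma$ and $\delta$ vary by bounded factors on hyperbolic balls $\Delta(z,r)$ of bounded radius. Summing over the zeros $\zeta$ of $p$, we have
$$\frac{\delta(z)}2\le\int\frac{d\mu(s)}{|s-z|^2}\le\sigma(z),\qquad\sum_\zeta\frac{y^2}{|z-\zeta|^2}\le\nu(z)\le\frac1{\sigma(z)}.\tag{7}$$
The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ then gives a bound of Szász's type:
$$|p(z+yw)|\le|p(z)|\exp\big((|w|+|w|^2)/\sigma(z)\big),\qquad w\in\mathbb C.\tag{8}$$

**Lemma 2** (Schwarz lemma). *If $\sigma(z)$ is below a constant depending only on the method, then $z$ is regular, $Tz\in\mathbb H$, and*
$$Tz=z-(\kappa+O(\sigma(z)))\,u(z),\qquad|p(Tz)|\le\theta|p(z)|,\qquad\max_{[z,Tz]}|p|\le2|p(z)|.$$
*Moreover,*
$$\frac{|T'(z)|\operatorname{Im}z}{\operatorname{Im}Tz}\ge1+\frac\kappa4\,\delta(z).\tag{9}$$

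*Proof.* We may take $z=i$. For $\psi$ holomorphic and small on $D(i,\frac12)$, and $w\in D(i,\frac14)$, put
$$g_{\psi,w}(t)=\exp\Big(-\int_0^t\frac{ds}{1-s\int_0^1\psi'(w-rs\psi(w))\,dr}\Big),\qquad V[\psi](w)=\psi(w)\Phi(g_{\psi,w}).$$
Logarithmic differentiation shows that $g_{u,w}(t)=p(w-tu(w))/p(w)$. Hence $T=\mathrm{id}-V[u]$. Since $\|u\|\le C\sigma$, we have $g_{u,w}=e^{-t}+O(\sigma)$ on bounded sets. This proves everything except (9).

The map $V$ is holomorphic near $0$ for the supremum norms, and its derivative at $0$ is multiplication by $\kappa$. So
$$V[\psi]-V[\tilde\psi]=\kappa(\psi-\tilde\psi)+O\big((\|\psi\|+\|\tilde\psi\|)\,\|\psi-\tilde\psi\|\big).\tag{10}$$
The functional $\Lambda(\psi)=\operatorname{Im}\psi(i)-\operatorname{Re}\psi'(i)$ vanishes on real polynomials of degree at most two, and $\Lambda(u)=\delta$.

We have $\mu([-3,3])\le C\delta$. For $|s|>3$ write
$$\frac1{s-w}=\frac1s+\frac w{s^2}+\frac{w^2}{s^3}+\frac{w^3}{s^3(s-w)}.$$
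This yields a real polynomial $q=q_0+q_1w+q_2w^2$ with $\|u-q\|\le C\delta$ and $q_2=\int_{|s|>3}s^{-3}d\mu$. By (7) and the Cauchy–Schwarz inequality, $\|q\|\le C\sigma$ and $q_2^2\le C\sigma\delta$. Next,
$$q'(w-rsq(w))=q_1+2q_2\big(w-rs(q_0+q_1w)\big)+O(q_2^2).$$
Therefore $\Phi(g_{q,w})=\phi_0+q_2(\phi_1+\phi_2w)+O(q_2^2)$, with bounded constants $\phi_0,\phi_1,\phi_2$. They are real because the method has real coefficients. Thus $V[q]$ is a real polynomial of degree at most two, up to $O(q_2^2)$. Now (10) gives
$$\operatorname{Re}T'(i)-\operatorname{Im}T(i)=\Lambda(V[u])=\kappa\delta+O(\sigma\delta)\ge\kappa\delta/2.$$
Since $0<\operatorname{Im}T(i)<2$, inequality (9) follows. ∎

Fix a sufficiently small $\eta>0$, depending only on the method, with $1/\eta$ not an integer.

**Lemma 3.** *Let $\sigma(z_0)\le\eta$. The iterates of the inverse branch $S$ of $T$ close to the identity are defined and univalent on $\Delta(z_0,1)$. Put $z_j=S^jz_0=x_j+iy_j$, $\sigma_j=\sigma(z_j)$ and $\gamma_j=|(S^j)'(z_0)|\,y_0/y_j$. Then, for $j\le k$,*
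$$\sigma_k\le2\sigma_j,\qquad\sigma_{j+1}\ge\frac{\sigma_j}2,\qquad\gamma_j\asymp\frac{\sigma_j}{\sigma_0},\qquad\sum_{l\le k}\delta(z_l)\le C\log\frac{4\sigma_0}{\sigma_k}.\tag{11}$$
*Suppose also that the closed unit disc containing the zeros, now centered at $o$, meets $\mathbb R$, and that*
$$|z_0-o|\le4,\qquad D(z_0,r|u(z_0)|)\subset B(M|p(z_0)|),\tag{12}$$
*where $0<r\le1\le M$. Then the conclusion of Theorem 1 holds for $p$ and $\xi$, with constants depending only on $r$, $M$ and the method.*

*Proof.* If $\sigma(z)$ is small, $T$ moves points of $\Delta(z,3)$ a hyperbolic distance $O(\sigma(z))$. So $S$ is defined on $\Delta(z,2)$. By (9), its hyperbolic Lipschitz constant there is at most $e^{-c\delta(z)}$. The hyperbolic distance $\ell_j$ from $z_j$ to $z_{j+1}$ therefore satisfies
$$\ell_j=(\kappa+O(\sigma_j))\sigma_j,\qquad\ell_{j+1}\le e^{-c\delta(z_j)}\ell_j.$$
By induction, $\sigma_j\le2\sigma_0$ and $S^j\Delta(z_0,1)\subset\Delta(z_j,1)$. Since $S^j$ sends $z_0,z_1$ to $z_j,z_{j+1}$, Koebe's distortion theorem gives $|(S^j)'(z_0)|\asymp|u(z_j)/u(z_0)|$. This proves (11).

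Let $D$ be the disc in (12). By Koebe's theorem,
$$D(z_j,cr|u(z_j)|)\subset S^jD\subset D(z_j,C|u(z_j)|).$$
On the larger disc $|p|\le C|p(z_j)|$. Following the segments $[z_l,z_{l-1}]$, we get $h\le CM|p(z_j)|$ there. Since $|p(z_{l-1})|\le\theta|p(z_l)|$, it follows that $S^jD\subset B(CM|p(z_j)|)$ and that $z_j\to\infty$.

Let $k$ be the first index with $|z_k-o|\ge4$. The last step has length at most $C\eta<1$. For $2\le|z-o|\le5$ we have $|u(z)|\asymp1/d$. Hence $|z_k-o|\le4+C/d$, and $S^kD$ contains $D(z_k,cr/d)$. The error bound follows from (4), because $|p(z_k)|\le6^d$. ∎

Suppose that $\nu(z)\le\epsilon$ and $\sigma(z)\le2\eta$. By (7), all zeros are at distance at least $y/\sqrt\epsilon$ from $z$, and $|H'|\le4\epsilon/y^2$ within half that distance. So, for $L\le1/(2\sqrt\epsilon)$,
$$u=u(z)(1+O(L\epsilon))\ \text{ on }D(z,Ly),\qquad|\operatorname{Im}u(z)|\le\epsilon|u(z)|.\tag{13}$$
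In particular, while $\nu(z_l)$ stays small, the orbit moves in one horizontal direction with slope at most $\frac12$.

**Lemma 4.** *For each $\varsigma>0$ there is $K$ with the following property. Let $L\ge1$, and let $\epsilon$ be small enough in terms of $L$ and $\varsigma$. If $\sigma_l\ge\varsigma$ and $\nu(z_l)\le\epsilon$ for $j\le l\le k$, then for these $l$ the map $T^{k-l}$ is defined through regular points on $D(z_k,Ly_k)$, and*
$$|(T^{k-l})'|\le Ky_l/y_k\quad\text{there}.\tag{14}$$

These discs may cross the real axis, and $K$ does not depend on $L$.

*Proof.* Put $b(z)=\int|s-z|^{-3}d\mu(s)$. We first show that for each $M\ge1$, if $\epsilon$ is small enough, then
$$|u''|\le Cb(z_l)\quad\text{on }D(z_l,My_l),\tag{15}$$
with $C$ independent of $M$.

Drop the index $l$. Put $U=D(x,4My)$ and $a=\operatorname{Im}u(x)=|u(x)|^2\sum|\operatorname{Im}\zeta|/|x-\zeta|^2$. The zeros are far from $U$, and $u$ is nearly constant there. Hence $\operatorname{Im}u\asymp a$ on $U\cap\mathbb R$, where $d\mu=\operatorname{Im}u\,ds/\pi$. This gives $b(z)\ge ca/y^2$. Also
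$$H(w)-\overline{H(\bar w)}=\sum_\zeta\frac{\zeta-\bar\zeta}{(w-\zeta)(w-\bar\zeta)},$$
so $|u(w)-\overline{u(\bar w)}|\le Ca$ on $U$.

Define $u_1$ by the representation of $u$ with $\mu$ restricted to $\mathbb R\setminus U$. It is holomorphic on $U$ and real on $U\cap\mathbb R$, and $|u_1''|\le Cb(z)$ on $D(x,2My)$. On $U\cap\mathbb H$, the function $\operatorname{Im}(u-u_1)$ is the Poisson integral of a function bounded by $Ca$. The reflection estimate then gives $|\operatorname{Im}(u-u_1)|\le Ca$ on all of $U$. So $|(u-u_1)''|\le Ca/y^2$ on $D(x,2My)$, which proves (15).

Next we show that
$$\sum_{l=j}^ky_l\,b(z_l)\le C(\varsigma).\tag{16}$$
For real $s$, let $z_*=x_*+iy_*$ be a point among $z_j,\dots,z_k$ with $x_*$ nearest to $s$. The slope bound gives $|s-z_*|+|x_l-x_*|\le C|s-z_l|$. Also $c\varsigma y_l\le|x_{l+1}-x_l|\le y_l$. Comparison with an integral yields
$$\sum_l\frac{y_l}{|s-z_l|^3}\le\frac C{\varsigma\,|s-z_*|^2}.$$
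If $s$ lies between $x_j$ and $x_k$, then $|s-z_*|\le2y_*$. Otherwise $z_*$ is $z_j$ or $z_k$. Integrating against $\mu$ bounds the sum in (16) by $C\varsigma^{-1}\big(\sum_l\delta(z_l)+\sigma_j+\sigma_k\big)$. So (16) follows from (11).

Put $v=\mathrm{id}-T$. After rescaling, the operator $V$ applies on each disc $D(w,y_l/2)\subset D(z_l,My_l)$. Thus $w$ is regular, $|v(w)|\asymp|u(z_l)|$, and $v'(w)$ is small. Since $V$ maps affine functions to affine functions, (10) and (15) give $|v''|\le Cb(z_l)$ on $[w,Tw]$. By Taylor's formula,
$$T'(w)=\frac{v(Tw)}{v(w)}\big(1+O(y_lb(z_l))\big).$$
Multiply these identities along an orbit and use (16). We obtain (14), with $K$ independent of $M$, as long as the orbit stays in the discs $D(z_l,(M-1)y_l)$. With $M=KL+2$, downward induction on $l$ shows that it does. ∎

**Proof of Theorem 1.** Suppose that the assertion fails with $c=1/n$ and $C=n$ for a polynomial $p_n$ of degree $d_n$. After a rigid motion, the zero in question is $0$ and $\mathbb H$ is zero-free. If $\lim d_n<\infty$, Lemma 1 and (4) give a contradiction. So $d_n\to\infty$. It suffices to find, for most $n$, a point satisfying the hypotheses of Lemma 3 in some zero-free half-plane, with $r$ and $M$ independent of $n$.

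*Step 1. A backward orbit and its frames.* Let $m$ be the multiplicity of the zero $0$ of $p_n$. Then $\sigma(iy)\to1/m$ as $y\to0$.

If $1/m<\eta$, take $y$ so small that, on $D(0,2y)$, the function $|p_n(z)/z^m|$ varies by a factor less than $2$ and $|Tz|^m\le\theta|z|^m$. Since $|u(iy)|\sim y/m$, condition (12) holds at $iy$ with $r=1$ and an absolute $M$. So we may assume $1/m>\eta$.

As $\sigma(i)\le9/d_n$, there is $z_0=iy_0$ with $y_0<1$ and $\sigma(z_0)=\eta$. Let $z_j$ be its backward orbit, and let $J$ be the first index with $|z_J-o|\ge3$. Because $|p_n(iy)|$ increases with $y$, Lemma 2 gives
$$h(z_j)\le2|p_n(z_j)|.\tag{17}$$

A *time* is a sequence $j=(j_n)$ of indices. Times are ordered by comparison for most $n$. Two times are in the same *class* if their difference has a finite limit. We now write $\sigma_j,\nu_j,\delta_j,\gamma_j$ for the limits in $n$.

Call $j$ *visible* if $\sigma_j>0$. By (11), all earlier times are then visible. By (8) and (17), a visible time defines a frame
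$$A_j(w)=x_j+y_jw,\qquad f_j=\lim_n\,p_n\circ A_j/p_n(z_j),$$
with an associated set $\mathcal O_j$. The function $f_j$ has order at most two and no zeros in $\mathbb H$, and $i$ is a regular point for it. Within a class, the frames differ by real affine maps.

*Step 2. A monotone quantity.* For visible $j$ put
$$R_j=\gamma_j^{-1}\sup\big\{|\varphi'(0)|:\ \varphi:D(0,1)\to\widehat{\mathbb C}\setminus\mathcal O_j\text{ holomorphic},\ \varphi(0)=i\big\},$$
with $R_j=0$ if $i\in\mathcal O_j$. Then $R_j<\infty$ exactly when $\mathcal O_j\ne\emptyset$, and
$$\operatorname{dist}(i,\mathcal O_j)\le\gamma_jR_j\le C\sigma_jR_j.\tag{18}$$
Lemma 1 gives $R_0<\infty$.

We claim that $R_{j+1}\le R_j$. We may assume $\mathcal O_j\ne\emptyset$. The map $G=\lim A_j^{-1}TA_{j+1}$ is holomorphic off a closed countable set. It fixes $i$, has $|G'(i)|=\gamma_j/\gamma_{j+1}$, and satisfies $G^{-1}(\mathcal O_j)\subset\mathcal O_{j+1}$. If a nonconstant $\varphi$ omits $\mathcal O_{j+1}$, then $G\circ\varphi$ is defined off a closed countable set and omits $\mathcal O_j$. Such sets are removable for holomorphic maps that omit a disc. So $G\circ\varphi$ is admissible for $R_j$, and the claim follows.

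*Step 3. Passing between classes.* Let $k$ be visible. Let $j_1,j_2,\dots$ be times in earlier classes with $R_{j_N}\le R_0$, and put
$$G_N=\lim_n A_{j_N}^{-1}\,T^{\,k-N-j_N}A_{k-N}.$$
Suppose that the following hold along a subsequence $N\to\infty$.

(a) The maps $T_{f_{j_N}}$ tend to an affine map $\tau$, locally uniformly off its set $Z\subset\widehat{\mathbb C}$ of fixed points. Either $\tau$ is a nonzero translation, or it has a real fixed point with multiplier of modulus in $(0,1)$.

(b) The maps $G_N$ tend to an affine bijection $G$, locally uniformly off $G^{-1}(Z)$. On each compact set off $G^{-1}(Z)$, for large $N$, the relation $G_N(w)\in\mathcal O_{j_N}$ implies $w\in\mathcal O_{k-N}$.

We show that then $R_k\le R_0$.

Pass to a subsequence along which the closures of the sets $\mathcal O_{j_N}$ converge, in the Hausdorff metric of the sphere, to a set $F$. If $F\subset Z$, the complements of the sets $\mathcal O_{j_N}$ eventually contain every compact subset of a plane or a punctured plane. Then $R_{j_N}\to\infty$, which is false.

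So $F\setminus Z$ is nonempty. It is invariant under $\tau$ and $\tau^{-1}$, hence infinite and dense in $F$. By (b) and Hurwitz's theorem, every point of $G^{-1}(F)$ is a limit of points of $\mathcal O_{k-N}$.

Let $0<t<R_k$. By Step 2 there are maps $\varphi_N$ omitting $\mathcal O_{k-N}$, with $\varphi_N(0)=i$ and $|\varphi_N'(0)|=t\gamma_{k-N}$. They omit three points that have distinct limits, so they form a normal family. A limit $\varphi$ is nonconstant and omits $G^{-1}(F)$. For $r<1$ and large $N$, the map $w\mapsto G(\varphi(rw))$ therefore omits $\mathcal O_{j_N}$. Since $G(i)=i$ and $|G'|=\lim\gamma_{j_N}/\gamma_{k-N}$, we get $rt\le R_0$. Hence $R_k\le R_0$.

In both applications below, the orbits defining $G_N$ are regular and stay within $O(y_l)$ of $z_l$. Then $h=O(|p_n(z_l)|)$ along them, by (8) and (17). This gives the implication required in (b).

*Step 4. Leaving the clusters around $0$.* Call a visible time $j$ *central* if $\lim|z_j|/y_j<\infty$. Time $0$ is central.

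Suppose that $j$ is central, $R_j\le R_0$, and $f_j$ is a polynomial of degree $m$. Write $p_n=E_n\prod_{l=1}^m(z-\xi_l)$, where the $\xi_l=O(y_j)$ correspond to the zeros of $f_j$. Let $\varrho_n$ be the largest number with $|E_n'/E_n|\le1/\varrho_n$ on $D(0,\varrho_n)$. It is finite because $d_n>m$, and $\varrho_n/y_j\to\infty$.

Fix a small $\epsilon>0$, and let $k$ be the first index after $j$ with $|z_k|\ge\epsilon\varrho_n$. Since $|p_n(z_l)|$ grows geometrically, (5) applies to $z_l$ for $j+N_0\le l\le k$, with $N_0$ fixed. It gives $\sigma(z_l)\asymp|z_l|/(my_l)$. As $\sigma(z_l)\le2\eta$, we have $m\ge2$, and all times from $j$ to $k$ are visible and central.

By (5) and (6), conditions (a) and (b) hold with $j_N=j+N$. Here $\tau$ has multiplier $\lambda_m$ at the point representing the origin. So $R_k\le R_0$.

In the frame of $k$, the factor $E_n$ has a nonconstant normalized limit, by the maximality of $\varrho_n$. Thus $f_k$ is transcendental or is a polynomial of degree greater than $m$.

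Repeat this construction, starting from time $0$. If it never stops, let $j_1<j_2<\cdots$ be the times obtained. If it stops at a time $j$ with $f_j$ transcendental, put $j_N=j+N$. In both cases $R_{j_N}\le R_0$, and every time up to some $j_N$ is central. Call a time *late* if it exceeds all $j_N$.

A late time $j$ is never central. Suppose it were, and compare $y_j$ with $y_{j_N}$.

- If $y_j/y_{j_N}\to0$, then $p_n(z_j)/p_n(z_{j_N})\to0$. This contradicts the growth of $|p_n(z_l)|$.
- If $y_j\asymp y_{j_N}$, this quotient is bounded, so $j-j_N$ is bounded. Then $j$ is not late.
- If $y_j/y_{j_N}\to\infty$, then $f_{j_N}$ is a polynomial. Its degree is at most the multiplicity of the zero of $f_j$ at the point representing the origin.

By construction, the third case cannot hold for all $N$.

Together with (17), this shows that for every visible late time $j$,
$$\text{there is no circle enclosing }i\text{ on which }|f_j|>2.\tag{19}$$

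*Step 5. Only finitely many late classes matter.* Let $k$ be visible and late. By (11), there is $\varsigma>0$ with $\sigma_j\ge\varsigma$ for all $j\le k$. Call a class *active* if $\nu_j>0$. This does not depend on the member $j$, because $\nu_j=0$ means that $f_j'/f_j$ is a real constant. We claim that only finitely many active late classes precede the class of $k$.

Suppose not. By (11), there is a sequence of such classes whose sums $\sum_{l\in\mathbb Z}\delta_{j+l}$ tend to $0$.

The suprema of $\nu$ over these classes also tend to $0$. Otherwise, by (8), suitable functions $f_j$ converge to an entire $f$ with $\delta(i)=0$ and $\nu(i)>0$. Then $\mu=0$, so $f/f'=\alpha w+\beta$ with $\alpha>0$. Thus $f$ is a nonconstant polynomial, which contradicts (19).

Now consider one such class on which $\nu$ is uniformly small. Write $f=f_j$ and $H=f'/f$. Let $w_l$, $l\in\mathbb Z$, be the limit of $A_j^{-1}z_{j+l}$. By (13), this orbit moves in one horizontal direction with bounded slope.

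As $l\to+\infty$ it leaves every bounded set, since $|f(w_l)|\to\infty$. The same holds as $l\to-\infty$. Otherwise it would converge to a zero of $f$, and a small circle about that zero would violate (19) at some time $j+l$.

Hence the intervals $I_l=\{s\in\mathbb R:|s-\operatorname{Re}w_l|\le\operatorname{Im}w_l\}$ cover $\mathbb R$. By (13), $H$ has no zero or pole on them. There $d\mu=|u|^2|\operatorname{Im}H|\,ds/\pi$, so
$$\sum_l\delta_{j+l}\ \ge\ \sum_l\frac{\mu(I_l)}{2(\operatorname{Im}w_l)^2}\ \ge\ c\varsigma^2\int_{\mathbb R}|\operatorname{Im}H(s)|\,ds.$$

If $f$ has a zero $\zeta$, then $|\operatorname{Im}H(s)|\ge|\operatorname{Im}\zeta|/|s-\zeta|^2$, and the integral is at least $\pi$. If $f$ has no zero, then $H$ is affine, with $\operatorname{Im}H<0$ in $\mathbb H$ and no real zero. So $\operatorname{Im}H$ is a negative constant on $\mathbb R$, and the integral is infinite. In both cases the sum is at least $c\pi\varsigma^2$. This contradiction proves the claim.

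*Step 6. Every visible late time $k$ satisfies $R_k\le R_0$.* Choose times $k_1<\dots<k_r=k$, one from each active late class before the class of $k$, followed by $k$ itself. Then
$$\lim_{N\to\infty}\ \lim_n\ \max\{\nu(z_l):\ j_N\le l\le k_1-N\}=0.$$
Otherwise a diagonal choice of indices would give an active late class before that of $k_1$.

By (13), condition (a) holds with a translation. By Lemma 4, the maps $G_N$ are defined on discs exhausting $\mathbb C$, with a common bound on $|G_N'|$. Also $G_N(i)=i$, and $|G_N'(i)|\ge1$ by (9). By Liouville's theorem, a subsequence tends to an affine bijection. So Step 3 gives $R_{k_1}\le R_0$.

The same argument, with $k_1+N$ in place of $j_N$, gives $R_{k_2}\le R_0$, and so on up to $k$.

*Step 7. Conclusion.* By (18) we can fix $\varsigma\in(0,\eta)$ with the following property. Whenever $l\le J$ is visible, $\sigma_l\le2\varsigma$ and $R_l\le R_0$, the set $\mathcal O_l$ contains a point $w\in D(i,\frac1{10})$, and $\sigma(A_lw)\le\eta$. Since $|A_lw-o|<4$, the point $A_lw$ then satisfies the hypotheses of Lemma 3 with fixed $r$ and $M$. So no such $l$ exists.

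Suppose that some index up to $J$ has $\sigma\le\varsigma$, and let $k$ be the first. It is visible by (11). If $k$ is late, Step 6 lets us take $l=k$. Otherwise $k\le j_N$ for some $N$, and we can take $l=j_N$. Here $j_N<J$, because $J$ is not central: if it is visible, then $y_J\asymp1/d_n$ while $|z_J|\ge2$.

Hence $J$ is visible and late, and $\mathcal O_J\neq\emptyset$ by Step 6. Choose $w\in\mathcal O_J$ with $f_J(w)\ne0$, and put $z=A_Jw$. Then $|z-o|\to3$ and $|u(z)|\asymp1/d_n\asymp y_J$. So (12) holds at $z$ with fixed $r$ and $M$. In the half-plane that is tangent to the unit disc and faces $z$, we have $\sigma(z)=O(1/d_n)$. Lemma 3 gives the final contradiction. ∎

**Remark.**

1. The orders in $d$ cannot be improved. The polynomial $z^d-1$ has $d$ boundary zeros, so at least $d$ initial points are needed. Among $d$ disjoint discs centered in the annulus of Theorem 1, one has radius $O(1/d)$. For $p=z^d$ we have $T^sx=\lambda_d^sx$ with $\lambda_d=1-(\kappa+o(1))/d$.

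2. The error bound is uniform over all polynomials. Near a simple zero, the usual order of the method takes over.

3. The proof uses compactness and gives no numerical values for $c$ and $C$.

Our second theorem concerns arbitrary zeros. It also shows that (h2) is necessary, except possibly for the requirement $\lambda_2\ne0$.

**Theorem 2.**

(i) *Assume (H). For each $d$ there is $r_d>0$ such that every zero of every $p\in\mathcal P_d$ attracts a disc of radius $r_d$ contained in $D(0,2)$.*

(ii) *Let a method be regular at every $g_m$. Suppose that, for each $d$, it finds all zeros of all real-rooted $p\in\mathcal P_d$ from a fixed finite set. Then $|\lambda_m|<1$ for all $m$, and $\lambda_m\ne0$ for $m\ge3$.*

*Proof.* (i) A sequence of counterexamples of fixed degree, translated so that the zero is $0$, converges to a polynomial of that degree. Lemma 1 gives a contradiction.

(ii) Choose $a\in(-1,1)$ outside the finite set for degree $m$. For $p=(z-a)^m$ we have $Tz-a=\lambda_m(z-a)$, so $|\lambda_m|<1$.

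Suppose that $m\ge3$ and $\lambda_m=0$. Put
$$q(w)=w(w-m+2)(w+1)^{m-2}=w^m(1+O(w^{-2})).$$
As in (5), $T_q(w)=w(\lambda_m+O(w^{-2}))\to0$ as $w\to\infty$. The zero $0$ of $q$ is attracting, since $|\lambda_1|<1$. For $p(z)=\varepsilon^mq((z-a)/\varepsilon)$ with $\varepsilon$ small, every point of the finite set therefore converges to $a$. The other zeros are missed. ∎

## 3. Examples

Condition (h2) says that $0<\Phi(g_m)<2m$ for all $m$, and that $\Phi(g_m)\ne m$ for $m\ge2$.

Put $b=-3g'(\frac23)-1$. Jarratt's method and methods (1) and (2) correspond to
$$\Phi_J=\frac12+\frac1b,\qquad\Phi_1=\frac12+\frac{1+2g(2/3)}b,\qquad\Phi_2=\Phi_J+\frac{2g(\Phi_J)}b.$$
For $g=g_m$ we have
$$b=3\Big(1-\frac2{3m}\Big)^{m-1}-1\ \ge\ 3e^{-2/3}-1>0.54,$$
and $b=3e^{-2/3}-1$ for $g=e^{-t}$. So (h1) and (h3) hold for all three methods. We check (h2).

**Jarratt's method.** For $m=1,2$ the values of $\Phi_J$ are $1$ and $\frac32$. For $m\ge3$ we have $0<\Phi_J<\frac52<m$.

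**Method (2).** For $m=1,2$ the values of $\Phi_2$ are $1$ and $\frac{13}8$. For $m\ge3$,
$$0<\frac{2g_m(\Phi_J)}b\le(2\Phi_J-1)e^{-\Phi_J}\le2e^{-3/2}<\frac12,$$
so $0<\Phi_2<3\le m$.

**Method (1).** For $m=1,2,3,4$ the values of $\Phi_1$ are $\frac43$, $\frac{43}{18}$, $\frac{856}{297}$ and $\frac{3023}{954}$. For $m\ge5$, the bound $g_m(\frac23)\le e^{-2/3}$ gives $0<\Phi_1<4.3<m$. Note that $\lambda_1=-\frac13$. Thus (1), as printed in [1], converges only linearly at a simple zero, but it satisfies (H).

**Other methods.** The methods of Halley, Chebyshev, Traub and Ostrowski correspond respectively to
$$\Phi=\frac2{2-g''(0)},\qquad1+\frac{g''(0)}2,\qquad1+g(1),\qquad\frac{1-g(1)}{1-2g(1)}.$$
Here $g_m''(0)=1-1/m$ and $0\le g_m(1)<1/e$. The first three expressions lie in $[1,2)$ for every $m$. The fourth equals $1$ and $\frac32$ for $m=1,2$, and lies in $(1,2.4)$ for $m\ge3$. All four are regular and positive at $e^{-t}$. So they satisfy (H).

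In contrast, Newton's method applied to $p/p'$ has $\Phi(g_m)=m$ for all $m$. By Theorem 2(ii), it has no finite universal starting set in some degree, although it converges at least quadratically at zeros of every multiplicity.

Finally, all zeros of the polynomial (3) are real. For both (1) and (2), each of them attracts a disc of radius $c/d$, for every $\varepsilon\in(0,1)$, whereas the balls centered at $\varepsilon^d$ have radius at most $\varepsilon^{d-1}$.
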